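# THE MORSE INDEX OF BARRIER LIMITS IN NONCONVEX SYMMETRIC CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function is minimized over a bounded, strictly feasible affine section of a symmetric cone. We count the directions of negative curvature that can remain in the face of a limit of points passing the second-order barrier stopping test of Lu and Yuan. The worst case is determined exactly for every symmetric cone, and it is the same for all normal barriers. It is $p-1$ for a product of $p$ nonpolyhedral second-order cones, and $\binom{\lfloor n/2\rfloor+1}{2}-1$ for real semidefinite matrices of order $n\ge2$. It is zero exactly when the cone is the product of an orthant and at most one irreducible cone of rank at most three. With the logarithmic barrier and permitted choices of steps and parameters, the Lu–Yuan algorithm attains every positive worst case from an open set of starting points. Its second-order convergence theorem therefore fails on all other symmetric cones. The conclusion of that theorem is proved for almost every linear term of the objective.

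**Key words.** interior-point algorithm, trust region, symmetric cone, second-order optimality, Morse index

**AMS subject classifications.** 90C26, 90C30, 90C51

## 1. Introduction

Interior-point algorithms for nonconvex problems exploit negative curvature so that their limit points will satisfy a second-order necessary condition. For quadratic programming over polyhedra, see Ye [17]; for barrier trust-region algorithms, see Conn, Gould, and Toint [4]. For symmetric cones, Faybusovich and Lu [8] gave a potential-reduction algorithm and Lu and Yuan [12] gave a barrier algorithm. More recently, He and Lu [11] and Dvurechensky and Staudigl [5] bounded the complexity of finding approximate second-order points over general cones.

Passing from approximate conditions to a limit is delicate. Gould and Toint [10] showed that barrier minimizers over the orthant can converge to a point violating the second-order condition on the critical cone. Convergence theory therefore usually aims at the weak condition, which involves only the lineality space of that cone. This condition has been obtained under regularity assumptions, such as nondegeneracy or constant rank. We refer to Andreani et al. [1] for nonlinear programming, and to Fukuda, Haeser, and Mito [9] and Arahata, Okuno, and Takeda [2] for conic problems.

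Lu and Yuan use a still weaker condition: the Hessian should be positive semidefinite along the smallest face of the feasible set containing the point. Their Theorem 4.2 asserts this at every limit point, assuming only that the feasible set is bounded and strictly feasible. Its proof passes to the limit in a sequence of null spaces, but the null space at the limit can have a larger dimension. This suggests a quantitative question. *How many directions of negative curvature inside the limiting face can a barrier miss?*

We answer this question for every symmetric cone. In each irreducible factor of rank $r_j$, take a face of rank $\lfloor r_j/2\rfloor$. Add the dimensions of these faces and subtract one. The result, or zero if it is negative, is the exact worst case under the stopping test of [12], whichever normal barrier is used. Thus nothing is missed on a $3\times3$ semidefinite cone with any number of linear inequalities, however degenerate the problem is. On the $n\times n$ semidefinite cone, about $n^2/8$ directions can be missed. Our upper bound needs none of the regularity assumptions above. In contrast to [10], our examples violate even the weak second-order condition, for every choice of multiplier.

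Section 2 collects facts about cones and barriers, and section 3 defines the index. Section 4 proves three upper bounds and a genericity theorem. Section 5 shows that the three bounds are sharp. Section 6 shows that the iterates of the algorithm in [12] realize the worst case, and section 7 concludes. A Jordan-algebraic lemma is proved in the appendix.

## 2. Symmetric cones and normal barriers

We use the standard theory in Faraut and Korányi [7]. Let $K$ be the closed cone of squares in a Euclidean Jordan algebra $E$ with unit $e$, rank $r$, and inner product $\langle x,z\rangle=\operatorname{tr}(x\circ z)$. Its interior is $K^\circ$, and $x\preceq z$ means $z-x\in K$. The quadratic representation $P$ satisfies
$$P(P(x)z)=P(x)P(z)P(x).\tag{2.1}$$
For an idempotent $u$, the operator $P(u)$ is the orthogonal projection onto the subalgebra $E(u)=\{z:u\circ z=z\}$. The *support* of $x\in K$ is the sum of the spectral idempotents of its positive eigenvalues. If $x$ has support $u$, then $E(u)$ is the span of the smallest face of $K$ containing $x$.

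Write $E=E_1\oplus\dots\oplus E_p$, where $E_j$ is simple with rank $r_j$ and Peirce constant $a_j$. If $u\in E_j$ is an idempotent of rank $h$, then
$$\dim E(u)=n_j(h):=h+\tfrac12a_jh(h-1).\tag{2.2}$$
Factors of rank one give half-lines, and factors of rank two give the nonpolyhedral second-order cones. A factor of rank at least four consists of real, complex, or quaternionic Hermitian matrices, with $a_j=1,2,4$, respectively.

A *$\vartheta$-normal barrier* is a self-concordant barrier $F$ for $K$ with $F(tx)=F(x)-\vartheta\ln t$, where $\vartheta\ge1$. Put $\|d\|_x=\langle d,F''(x)d\rangle^{1/2}$. The *logarithmic barrier* $-\ln\det x$ is $r$-normal. We reserve for its local norm the notation
$$|d|_x=\langle d,P(x^{-1})d\rangle^{1/2}.$$
The next lemma is standard; see [13, Chapter 2] and [14, Chapter 2].

**LEMMA 2.1.** *Let $F$ be a $\vartheta$-normal barrier and $x\in K^\circ$.*

(a) *If $\|d\|_x\le1$, then $x\pm d\in K$.*

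(b) *We have $-\langle F'(x),x\rangle=\vartheta$, and $\|z\|_x\le-\langle F'(x),z\rangle$ for $z\in K$. In particular, $F$ is nonincreasing for the order $\preceq$.*

(c) *If $\|d\|_x\le\alpha<1$, then $F(x+d)$ differs from its second-order Taylor approximation at $x$ by at most $\alpha^3/(3(1-\alpha))$.*

**LEMMA 2.2.** *For $x\in K^\circ$ and $d\in E$, we have $\|d\|_x\le\vartheta|d|_x$ and $\langle x^{-1},d\rangle\le r\|d\|_x$.*

*Proof.* If $|d|_x=1$, then $x\pm d\in K$, so $2\|d\|_x\le\|x+d\|_x+\|x-d\|_x\le2\vartheta$ by Lemma 2.1(b). If $\|d\|_x=1$, then $x-d\in K$, so $\langle x^{-1},d\rangle\le\langle x^{-1},x\rangle=r$. □

## 3. Optimality conditions and barrier limits

The problem is
$$\min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to}\quad x\in\mathcal F=\{x\in K:Ax=b\},\tag{3.1}$$
where $Q$ is symmetric. Throughout, $\mathcal F$ is bounded and $\mathcal F^\circ=\mathcal F\cap K^\circ$ is nonempty.

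Let $x^*\in\mathcal F$ have support $u$. The directions of the smallest face of $\mathcal F$ containing $x^*$ form the space
$$V_{x^*}=E(u)\cap\ker A;$$
compare [12, Theorem 3.3].

**DEFINITION 3.1.** *The index $\operatorname{ind}(x^*)$ is the largest dimension of a subspace of $V_{x^*}$ on which $Q$ is negative definite.*

The second-order condition of [12] says that $\operatorname{ind}(x^*)=0$. At a first-order point, $V_{x^*}$ lies in the lineality space of the critical cone, and the curvature term of $K$ vanishes on it. Hence a point of positive index also violates the weak second-order condition of [2, 9].

For $\mu>0$ and $x\in\mathcal F^\circ$, put $f_\mu=q+\mu F$ and
$$\nu_\mu(x)=\mu^{-1}\max\{\langle f_\mu'(x),d\rangle:\ Ad=0,\ \|d\|_x\le1\}.$$

**DEFINITION 3.2.** *Fix a normal barrier $F$ and tolerances $\epsilon_1\in(0,1)$, $\epsilon_2\ge0$. A point $x\in\mathcal F^\circ$ is $\mu$-stationary if*
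$$\nu_\mu(x)\le\epsilon_1,\qquad \langle d,f_\mu''(x)d\rangle\ge-\epsilon_2\mu\|d\|_x^2\quad\text{for all }d\in\ker A.\tag{3.2}$$
*A barrier limit is a limit of $\mu_k$-stationary points $x_k$ with $\mu_k\to0$.*

With strict inequalities for $d\neq0$ and with $\mu=1/\eta_k$, (3.2) is the test that ends the inner iterations of [12, Algorithm 4.1]. Every limit point of its outer iterates is therefore a barrier limit. So is every limit of local minimizers of $f_\mu$ as $\mu\to0$.

We attach two numbers to $x^*$. If its component in $E_j$ has rank $\rho_j$, set
$$h_j=\min\{\rho_j,r_j-\rho_j\},\qquad N(x^*)=\sum_jn_j(h_j).\tag{3.3}$$
Also set
$$\kappa(x^*)=\dim\big(E(e-u)\cap\operatorname{range}A^*\big).$$
The usual primal nondegeneracy condition is $\kappa(x^*)=0$.

## 4. Upper bounds for the index

In this section $x_k$ is $\mu_k$-stationary, $\mu_k\to0$, $x_k\to x^*$, and $u$ is the support of $x^*$.

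**LEMMA 4.1.** *For every $z\in\mathcal F$,*
$$0\le(1-\epsilon_1)\mu_k\|z\|_{x_k}\le\langle q'(x_k),z-x_k\rangle+2\vartheta\mu_k.\tag{4.1}$$
*Consequently $\langle q'(x^*),z-x^*\rangle\ge0$ for all $z\in\mathcal F$, and*
$$\mu_k\|x_k^{-1}\|=O(1),\qquad\mu_k\langle x_k^{-1},x^*\rangle\to0.\tag{4.2}$$

*Proof.* We omit the subscript $k$. By (3.2) and Lemma 2.1(b),
$$\begin{aligned}\langle q'(x),z-x\rangle&\ge-\mu\langle F'(x),z-x\rangle-\epsilon_1\mu\|z-x\|_x\\&\ge\mu(\|z\|_x-\vartheta)-\epsilon_1\mu(\|z\|_x+\vartheta).\end{aligned}$$
This gives (4.1) and, in the limit, the first-order condition. To obtain (4.2), combine (4.1) with Lemma 2.2, first for a fixed $z\in\mathcal F^\circ$ and then for $z=x^*$. □

The next lemma says that, along the limiting face, the barrier curvature that survives multiplication by $\mu_k$ comes from one element of small rank. Its proof is in the appendix.

**LEMMA 4.2.** *For large $k$ there are elements $w_k\in K\cap E(u)$ and idempotents $u_k\to u$ with the following properties, uniformly in $z$.*

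(a) *The component of $w_k$ in $E_j$ has rank at most $h_j$, and $\mu_k\|w_k\|=O(\|x_k-x^*\|^2)$.*

(b) *For $z\in E(u)$, we have $\mu_k|z|_{x_k}^2=\mu_k\langle z,P(w_k)z\rangle+o(1)\|z\|^2$.*

(c) *For $z\in E(u_k)$, we have $|z|_{x_k}=O(\|z\|)$. For $z\perp E(e-u_k)$, we have $\mu_k|z|_{x_k}^2=O(\|z\|^2)$.*

We also need a counting version of the usual inner semicontinuity argument [1, 9].

**LEMMA 4.3.** *Let $L_k\subseteq V_{x^*}$ be subspaces of codimension at most $n$. Suppose that for every bounded sequence $d_k\in L_k$ there are $d_k'\in\ker A$ with*
$$d_k'-d_k\to0,\qquad\mu_k|d_k'|_{x_k}^2\to0.\tag{4.3}$$
*Then $\operatorname{ind}(x^*)\le n$.*

*Proof.* Suppose $Q$ is negative definite on a subspace of $V_{x^*}$ of dimension $n+1$. That subspace contains a unit vector $d_k\in L_k$ for each $k$, and $\sup_k\langle d_k,Qd_k\rangle<0$. On the other hand, (3.2) and Lemma 2.2 give
$$\langle d_k',Qd_k'\rangle\ge-(1+\epsilon_2)\vartheta^2\mu_k|d_k'|^2_{x_k}\to0.$$
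This contradicts $d_k'-d_k\to0$. □

**THEOREM 4.1.** *For every normal barrier, a barrier limit $x^*$ of (3.1) satisfies:*

(a) $\operatorname{ind}(x^*)\le\max\{N(x^*)-1,0\}$;

(b) $\operatorname{ind}(x^*)\le\kappa(x^*)$;

(c) *$\operatorname{ind}(x^*)=0$ if $\|x_k-x^*\|=o(\mu_k^{1/4})$.*

*Proof.* (a) Let $v_k$ be the support of $w_k$. Then $v_k\preceq u$, and $\dim E(v_k)\le N(x^*)$ by Lemma 4.2(a). Define
$$L_k=\{d\in V_{x^*}:\ P(v_k)d=\sigma P(v_k)x^*\text{ for some }\sigma\in\mathbb R\}.$$
If $v_k=0$, then $L_k=V_{x^*}$ and we take $\sigma=0$. Otherwise $\operatorname{tr}P(v_k)x^*=\langle v_k,x^*\rangle$ is at least the smallest positive eigenvalue of $x^*$. Thus $P(v_k)x^*$ is bounded away from zero. It follows that $L_k$ has codimension at most $N(x^*)-1$ and that $|\sigma|=O(\|d\|)$ uniformly in $k$.

Given a bounded sequence $d_k\in L_k$ with coefficients $\sigma_k$, put
$$z_k=d_k-\sigma_kx^*,\qquad d_k'=d_k+\sigma_k(x_k-x^*)=z_k+\sigma_kx_k.$$
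Then $Ad_k'=0$ and $d_k'-d_k\to0$. Moreover, $z_k\in E(u)$ and $P(v_k)z_k=0$. By (2.1), $P(w_k)=P(v_k)P(w_k)P(v_k)$, so $P(w_k)z_k=0$. Lemma 4.2(b) gives $\mu_k|z_k|^2_{x_k}\to0$. Since $|x_k|^2_{x_k}=r$, (4.3) holds, and Lemma 4.3 applies.

(b) Let $R$ and $R_k$ be the orthogonal projections onto $E(e-u)^\perp$ and $E(e-u_k)^\perp$. Let $\Pi$ be the orthogonal projection onto $Y=\operatorname{range}(AR)$. The operator $A^*$ maps $Y^\perp\cap\operatorname{range}A$ bijectively onto $E(e-u)\cap\operatorname{range}A^*$. Hence $Y$ has codimension $\kappa(x^*)$ in $\operatorname{range}A$.

The maps $\Pi AR_k:E\to Y$ converge to the surjection $AR$. For large $k$ they therefore have uniformly bounded right inverses $B_k$. For $d\in V_{x^*}$, define
$$D_kd=P(u_k)d-R_kB_k\Pi AP(u_k)d.$$
Since $\Pi AD_k=0$, the space $L_k=\ker(AD_k)$ has codimension at most $\kappa(x^*)$ in $V_{x^*}$. For bounded $d_k\in L_k$, we have $P(u_k)d_k-d_k\to0$, and thus $AP(u_k)d_k\to0$. The second term of $D_kd_k$ therefore tends to zero. Applying Lemma 4.2(c) to the two terms proves (4.3) with $d_k'=D_kd_k$.

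(c) By Lemma 4.2(a), $\mu_k\|w_k\|^2=O(\|x_k-x^*\|^4/\mu_k)\to0$. By Lemma 4.2(b), we may take $L_k=V_{x^*}$ and $d_k'=d_k$. □

Part (c) implies that a random linear perturbation of the objective almost surely removes all barrier limits of positive index, however degenerate the constraints are. The proof combines Robinson's normal map [15] with a Sard-type argument in the manner of Spingarn and Rockafellar [16].

**THEOREM 4.2.** *Fix $K,A,b,Q$ in (3.1). For Lebesgue almost every $c\in E$, every barrier limit, for every normal barrier, has index zero.*

*Proof.* Let $\pi$ be the Euclidean projection onto $\mathcal F$, and put $\Phi(z)=Q\pi(z)+z-\pi(z)$. This map is Lipschitz. Consider the points where $\Phi$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [6, Chapter 3], their image is a null set. Suppose $-c$ lies outside it.

Put $z^*=x^*-q'(x^*)$. The first-order condition gives $\pi(z^*)=x^*$, so $\Phi(z^*)=-c$. Hence $\Phi$ has a nonsingular derivative at $z^*$, and
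$$\|z-z^*\|=O(\|\Phi(z)+c\|)\quad\text{as }z\to z^*.$$
Let $z_k=x_k-q'(x_k)$ and $p_k=\pi(z_k)$. The projection inequality and (4.1) give
$$\|x_k-p_k\|^2\le\langle q'(x_k),x_k-p_k\rangle\le2\vartheta\mu_k.$$
Now $z_k\to z^*$ and $\Phi(z_k)+c=(\mathrm{Id}-Q)(x_k-p_k)$, so $\|z_k-z^*\|=O(\mu_k^{1/2})$. Since $\pi$ is nonexpansive,
$$\|x_k-x^*\|\le\|x_k-p_k\|+\|z_k-z^*\|=O(\mu_k^{1/2}).$$
Theorem 4.1(c) completes the proof. □

## 5. Problems attaining the bounds

Fix any ranks $0\le\rho_j\le r_j$, define $h_j$ by (3.3), and put
$$h=\sum_jh_j,\qquad N=\sum_jn_j(h_j),\qquad \ell=\sum_j(r_j-\rho_j-h_j).$$
Assume $N\ge2$, since otherwise Theorem 4.1(a) gives index zero.

If $h_j\ge2$, then $E_j$ is a matrix algebra, and we let $J_j$ be the Hermitian matrices of order $h_j$ over the same scalars. Let $J_j=\mathbb R$ if $h_j=1$, and $J_j=\{0\}$ if $h_j=0$. The algebra $J=\bigoplus_jJ_j$ has rank $h$ and dimension $N$. Denote its unit by $I$.

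For $t,y\in\mathbb R$ and $Z=(Z_j)\in J$ with $\operatorname{tr}Z=0$, let $x(t,y,Z)\in E$ have $j$th component
$$\begin{pmatrix}(1-t)I_{h_j}+Z_j&yI_{h_j}\\ yI_{h_j}&tI_{h_j}\end{pmatrix}\oplus I_{\rho_j-h_j}\oplus yI_{r_j-\rho_j-h_j}.\tag{5.1}$$
When $h_j\le1$, this makes sense in every simple algebra. The diagonal entries are coefficients in a Jordan frame $c_1,\dots,c_{r_j}$. If $h_j=1$, the off-diagonal entry is the coefficient of an element of the $(1,2)$ Peirce space whose square is $c_1+c_2$.

Choose $A,b$ so that $\{Ax=b\}$ consists of the points (5.1). On this affine space define
$$q=h(t-y^2)-\beta\|Z\|^2,\qquad\beta=\frac1{10h},\tag{5.2}$$
and extend $q$ to a concave quadratic on $E$. The smallest instance uses two three-dimensional second-order cones:
$$\min\ 2(t-y^2)-\frac{z^2}{10}\quad\text{subject to}\quad\begin{pmatrix}1-t+z&y\\y&t\end{pmatrix}\succeq0,\quad\begin{pmatrix}1-t-z&y\\y&t\end{pmatrix}\succeq0.$$

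Set
$$s=t-t^2-y^2,\qquad S=sI+tZ,\qquad\text{so that}\quad q=hs+ht^2-\beta\|Z\|^2.$$
Diagonalizing $Z$ splits the first summands in (5.1) into the blocks $\left(\begin{smallmatrix}1-t+\zeta&y\\y&t\end{smallmatrix}\right)$, where $\zeta$ runs over the $h$ eigenvalues of $Z$. Therefore
$$\det x=y^\ell\det S.\tag{5.3}$$
The set $\mathcal F^\circ$ is given by $t>0$ and $S\succ0$, together with $y>0$ if $\ell>0$. Averaging the blocks shows that $s\ge0$ on $\mathcal F$. Thus $0\le t\le1$, $y^2\le t$, and $Z\succeq-I$, so $\mathcal F$ is bounded. It contains the interior point $x(\frac12,\frac14,0)$. Since $tZ$ is the traceless part of $S\succeq0$, we also have
$$t\|Z\|\le\|S\|\le\operatorname{tr}S=hs\quad\text{on }\mathcal F.\tag{5.4}$$

The point $x^*=x(0,0,0)$ has ranks $\rho_j$. Its face is $\{t=y=0\}$, on which $q=-\beta\|Z\|^2$. Hence $x^*$ is the unique *maximizer* of $q$ on its face, and
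$$\operatorname{ind}(x^*)=N-1.\tag{5.5}$$

A dot will denote differentiation along a direction $d\in\ker A$. If $\|d\|_x\le1$, then $x\pm d\in\mathcal F$, so $s\pm\dot s-\dot t^2-\dot y^2\ge0$. Here $\dot s=(1-2t)\dot t-2y\dot y$. Using $y^2\le t$ and $s\le t$, we obtain
$$|\dot s|\le s,\qquad|\dot y|\le\sqrt s,\qquad(1-2t)|\dot t|\le3\sqrt{ts}.\tag{5.6}$$

**LEMMA 5.1.** *For every normal barrier and all $\epsilon_1\in(0,1)$, $\epsilon_2\ge0$, the point $x^*$ is a barrier limit of (5.1)–(5.2).*

*Proof.* Let $\mu$ be small and $t_\mu=\mu^{2/5}$. Define
$$\tilde q=q-2ht_\mu t+ht_\mu^2=hs+h(t-t_\mu)^2-\beta\|Z\|^2,$$
$$\mathcal D_\mu=\{x\in\mathcal F^\circ:\ |t-t_\mu|\le t_\mu/2,\ s\le t_\mu^2\}.$$
On $\mathcal D_\mu$, (5.4) gives $\beta\|Z\|^2\le4\beta h^2s\le hs/2$. Therefore
$$\tilde q\ge hs/2+h(t-t_\mu)^2.\tag{5.7}$$

Let $\hat x\in\mathcal D_\mu$ be the point with $t=t_\mu$, $s=\mu$, $Z=0$, and $y>0$. Its $2\times2$ blocks have trace $1$ and determinant $\mu$, and $y\ge\mu$. Thus $\hat x\succeq\mu e$ and $F(\hat x)\le F(e)+\vartheta\ln(1/\mu)$. Also $\tilde q(\hat x)=h\mu$.

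The barrier is bounded below on $\mathcal F^\circ$ and tends to infinity at its relative boundary. So $\tilde q+\mu F$ has a minimizer $x_\mu$ on $\mathcal D_\mu$. Comparing with $\hat x$ and using (5.7), we find that at $x_\mu$
$$s+(t-t_\mu)^2=O(\mu\ln(1/\mu))=o(t_\mu^2).$$
The two inequalities defining $\mathcal D_\mu$ are therefore inactive, and $x_\mu$ is a local minimizer on $\mathcal F^\circ$.

Since $q-\tilde q$ is affine, $f_\mu''(x_\mu)$ is positive semidefinite on $\ker A$, and $\langle f_\mu'(x_\mu),d\rangle=2ht_\mu\dot t$. By (5.6),
$$\nu_\mu(x_\mu)=O\big(\mu^{-1}t_\mu^{3/2}\sqrt{\mu\ln(1/\mu)}\big)=O\big(\mu^{1/10}\sqrt{\ln(1/\mu)}\big)\to0.$$
Finally $t\to0$, $y^2\le t$, and $\|Z\|\le hs/t\to0$. Hence $x_\mu\to x^*$. □

We can now state the main result.

**THEOREM 5.1.** *Fix a symmetric cone $K$, any normal barrier for $K$, and tolerances $\epsilon_1\in(0,1)$, $\epsilon_2\ge0$. The largest index of a barrier limit, over all bounded and strictly feasible problems (3.1) on $K$, is*
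$$\iota(K)=\max\Big\{0,\ \sum_{j=1}^pn_j(\lfloor r_j/2\rfloor)-1\Big\}.\tag{5.8}$$

*Proof.* Since $h_j\le\lfloor r_j/2\rfloor$ and $n_j$ is increasing, Theorem 4.1(a) gives the upper bound. Barrier limits always exist, because $f_\mu$ has a minimizer and $\mathcal F$ is compact. This settles the case $\iota(K)=0$. Otherwise take $\rho_j=\lceil r_j/2\rceil$ and apply (5.5) and Lemma 5.1. □

The choice $\rho_j=\lceil r_j/2\rceil$ gives $\ell=0$. Then $E(e-u)$ is the copy of $J$ formed by the lower right blocks in (5.1). An element of it is orthogonal to $\ker A$ exactly when its trace is zero. Hence $\kappa(x^*)=N-1$, and Theorem 4.1(b) is also attained. Moreover, $q'(x^*)-(e-u)$ is orthogonal to $\ker A$. So $e-u$ is a strictly complementary dual slack, and strict complementarity does not lower the worst case.

When some $r_j$ is odd, the choice $\rho_j=\lfloor r_j/2\rfloor$ gives the same index with $\ell\ge1$. The next theorem shows that the worst case then occurs even on an exact central path.

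**THEOREM 5.2.** *Let $F=-\ln\det$, and let $\ell\ge1$ in (5.1)–(5.2). There is an analytic path $x(\mu)$, $0<\mu<\infty$, of local minimizers of $f_\mu$ on $\mathcal F^\circ$ along which $f_\mu''$ is positive definite on $\ker A$. It tends to the analytic center as $\mu\to\infty$. It tends to $x^*$ as $\mu\to0$, with $\|x(\mu)-x^*\|=\Theta(\mu^{1/4})$.*

*Proof.* Since $\operatorname{tr}Z=0$,
$$-\ln\det S=-h\ln s+\frac{t^2}{2s^2}\|Z\|^2+O(\|Z\|^3).$$
At $Z=0$, the gradient of $f_\mu$ in $Z$ therefore vanishes, as do the mixed second derivatives between $Z$ and $(t,y)$. The Hessian in $Z$ is $\mu t^2/s^2-2\beta$ times the identity.

In the variables $t$ and $w=y^2$, the restriction of $f_\mu$ to $Z=0$ is
$$h(t-w)-\mu h\ln(t-t^2-w)-\tfrac12\mu\ell\ln w.$$
Its Hessian is positive definite. Its stationarity equations are equivalent to $s=\mu(1-2t)$ and $4htw=\ell s$. For $0<t<\frac12$ they are solved by
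$$w=\frac{\ell t(1-t)}{\ell+4ht},\qquad s=\frac{4ht^2(1-t)}{\ell+4ht},\qquad\mu=\frac{s}{1-2t}.$$
The last function of $t$ has positive derivative and maps $(0,\frac12)$ onto $(0,\infty)$. Along the resulting path,
$$\frac{\mu t^2}{s^2}=\frac{\ell+4ht}{4h(1-t)(1-2t)}>\frac1{4h}>2\beta.$$
Thus the full Hessian is positive definite. At a critical point this property does not depend on the coordinates.

As $t\to\frac12$, the path tends to an interior point at which $F'$ vanishes on $\ker A$. This is the analytic center. As $t\to0$, we have $y^2\sim t$ and $\mu\sim4ht^2/\ell$, which gives the stated rate. □

In particular, $o(\mu_k^{1/4})$ cannot be replaced by $O(\mu_k^{1/4})$ in Theorem 4.1(c).

## 6. The interior-point trust-region algorithm

An algorithm might avoid the stationary points constructed above. We show that Algorithm 4.1 of [12] does not. In this section $F=-\ln\det$.

The algorithm has constants $\epsilon_1,\epsilon_2\in(0,1)$, $0<\eta_1'\le\eta_2'<1$, and $0<\gamma_1\le\gamma_2<1$. For fixed $\mu$, it repeats the following steps until (3.2) holds strictly.

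1. Compute a trial step from the subproblem
$$\min\ \langle f_\mu'(x),d\rangle+\tfrac12\langle d,f_\mu''(x)d\rangle\quad\text{subject to}\quad Ad=0,\ \|d\|_x\le\alpha.\tag{6.1}$$
2. Accept the step if the ratio of actual to predicted reduction is at least $\eta_1'$.
3. If the ratio is at least $\eta_2'$, do not decrease $\alpha$. Otherwise multiply $\alpha$ by a factor in $[\gamma_2,1]$ after acceptance, or in $[\gamma_1,\gamma_2]$ after rejection.

It then reduces $\mu$. We make the following choices, all of which are permitted in [12].

**(H)** Subproblem (6.1) is solved exactly. The radius starts at $\alpha_0>0$, is carried over when $\mu$ changes, and never exceeds a fixed $\bar\alpha<1$. The update is $\mu_{k+1}=\mu_k/\omega$ for a fixed $\omega>1$.

**LEMMA 6.1.** *Suppose $q$ is concave and (H) holds. Each inner loop is finite. There is $\delta>0$, independent of $\mu$ and of the starting point, such that every accepted step satisfies*
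$$f_\mu(x)-f_\mu(x+d)\ge\delta\mu\max\{1,\nu_\mu(x)\}.\tag{6.2}$$

*Proof.* Write $\nu=\nu_\mu(x)$. Concavity gives $\langle d,f_\mu''(x)d\rangle\le\mu\|d\|_x^2$. If $\nu\ge\epsilon_1$, a steepest descent step of local length $\min\{\alpha,\nu\}$ reduces the model by at least $\frac12\mu\nu\min\{\alpha,\nu\}$. If $\nu<\epsilon_1$, the curvature test has failed, and a step of length $\alpha$ reduces the model by at least $\frac12\mu\epsilon_2\alpha^2$. In both cases the predicted reduction is at least
$$\tfrac12\mu\min\{\epsilon_1^2,\epsilon_2\}\,\alpha^2\max\{1,\nu\}.$$
By Lemma 2.1(c), the model error is at most $\mu\alpha^3/(3(1-\bar\alpha))$. So the ratio is at least $\eta_2'$ whenever $\alpha$ is below a constant $\alpha_1>0$ independent of $\mu$. All radii are therefore at least $\min\{\alpha_0,\gamma_1\alpha_1\}$. This proves (6.2) and bounds the number of consecutive rejections. Since $f_\mu$ is bounded below, the inner loop is finite. □

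Return to problem (5.1)–(5.2). On the part of $\mathcal F^\circ$ where $y>0$, use the coordinates
$$U=S/\mu,\qquad\tau=t/\mu^{1/3}.$$
They determine the point through $s=\operatorname{tr}S/h$, $Z=(S-sI)/t$, and $y=\sqrt{t-t^2-s}$. Put
$$G(U)=\operatorname{tr}U-\ln\det U,\qquad\psi(U,\tau)=h\sqrt{8\tau^3/\operatorname{tr}U^{-1}}.$$
The function $G$ is positive and has compact sublevel sets in $\{U\succ0\}$.

By (5.3), up to a constant depending only on $\mu$,
$$f_\mu/\mu=G(U)+h\mu^{-1/3}\tau^2-\tfrac\ell2\ln\tau+R_\mu(U,\tau),\tag{6.3}$$
where
$$R_\mu=-\beta\mu^{1/3}\frac{\|U-(\operatorname{tr}U/h)I\|^2}{\tau^2}-\frac\ell2\ln\Big(1-\mu^{1/3}\tau-\mu^{2/3}\frac{\operatorname{tr}U}{h\tau}\Big).$$
As $\mu\to0$, $R_\mu$ tends to zero in $C^1$ on compact subsets of $\{U\succ0,\ \tau>0\}$.

**LEMMA 6.2.** *The following statements hold as $\mu\to0$, uniformly for $(U,\tau)$ in a compact subset of $\{U\succ0,\ \tau>0\}$. First,*
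$$\nu_\mu(x)^2=\|U-I\|^2+\psi(U,\tau)^2+o(1).\tag{6.4}$$
*Second, if $Ad=0$ and $\|d\|_x\le\bar\alpha$, then $x+d$ has $y>0$, and its coordinates $(U^+,\tau^+)$ satisfy*
$$(1-\bar\alpha)^2U\preceq U^+\preceq(1+\bar\alpha)^2U,\qquad\tau^+-\tau=O(\mu^{1/3}),\tag{6.5}$$
$$G(U^+)-G(U)\le\frac{f_\mu(x+d)-f_\mu(x)}\mu+\psi(U,\tau)+o(1).\tag{6.6}$$

*Proof.* Let $\Sigma=S/t=(1-t-y^2/t)I+Z$ be the Schur complement of the lower right blocks in (5.1). Differentiating $F=-h\ln t-\ln\det\Sigma-\ell\ln y$ twice gives
$$\|d\|_x^2=h(\dot t/t)^2+\|P(\Sigma^{-1/2})\dot\Sigma\|^2+2\xi^2\operatorname{tr}S^{-1}+\ell(\dot y/y)^2,$$
where $\xi=\dot y-y\dot t/t$. Put $W=P(U^{-1/2})\dot U$ and $v=\mu^{-2/3}\dot t$, and normalize $d$ so that $\|W\|^2+v^2=1$. Then
$$\dot t/t=O(\mu^{1/3}),\qquad\dot s=O(\mu),\qquad P(\Sigma^{-1/2})\dot\Sigma=W-(\dot t/t)I.$$
From $y^2=t-t^2-s$ we obtain
$$y^2=\mu^{1/3}(\tau+o(1)),\qquad2y\xi=-(1-2s/t)\dot t-\dot s=-\mu^{2/3}(v+o(1)).$$
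In particular, $\dot y/y=\xi/y+\dot t/t=o(1)$. Removing the normalization yields
$$\|d\|_x^2=(1+o(1))\Big(\|W\|^2+\frac{\operatorname{tr}U^{-1}}{2\tau}v^2\Big).\tag{6.7}$$
Since $\dot\tau=\mu^{1/3}v$, differentiating (6.3) gives
$$\mu^{-1}\langle f_\mu'(x),d\rangle=\langle U-I,W\rangle+2h\tau v+o(1)(\|W\|+|v|).$$
Taking the norm dual to (6.7) proves (6.4).

Now let $\|d\|_x\le\bar\alpha$. By (5.6), $|\dot y|=O(\mu^{1/2})=o(y)$, so $y$ stays positive. By Lemma 2.1(a),
$$(1-\bar\alpha)x\preceq x+d\preceq(1+\bar\alpha)x.$$
The lower right block and its Schur complement are monotone and positively homogeneous functions of a positive definite matrix. The same bounds therefore hold for $t$ and $\Sigma$, which gives the first part of (6.5).

Since $t$ is an affine coordinate, $\tau^+=\tau+\mu^{1/3}v$. By (6.7), $v$ is bounded and $|2h\tau v|\le\psi+o(1)$. This gives the rest of (6.5). The terms of (6.3) other than $G$ change by $2h\tau v+o(1)$, which proves (6.6). □

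These estimates describe the mechanism. When $\tau$ is small, every accepted step must reduce $G$ by a fixed amount, while $\tau$ hardly moves. The inner loop therefore ends before $\tau$ can approach zero. The barrier curvature in $Z$, which is of order $\mu t^2/s^2\asymp\mu^{-1/3}$, then continues to hide the negative curvature of $q$.

**THEOREM 6.1.** *Apply the algorithm to (5.1)–(5.2), with the logarithmic barrier and under (H). For every sufficiently small $\mu_0>0$, there is a nonempty relatively open set of starting points in $\mathcal F^\circ$ from which the whole sequence of iterates converges to $x^*$.*

*Proof.* We first choose constants independent of $\mu$. Put
$$\epsilon'=\tfrac12(1+\epsilon_1),\qquad\bar\tau=(1-\epsilon')^{-1/3},\qquad T=2\omega^{1/3}\bar\tau.$$
For $\tau\le T$ and a constant $C$, we have $\psi\le C\sqrt{\lambda_{\min}(U)}\le C\sqrt{1+\|U-I\|}$. Hence
$$\psi(U,\tau)\le\tfrac\delta2\max\{1,\|U-I\|\}\tag{6.8}$$
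whenever $\lambda_{\min}(U)$ is small enough or $\|U\|$ is large enough. We can thus choose $M_1$ so that (6.8) holds for $G(U)\ge M_1$ and $\tau\le T$. Increase $M_1$ so that $G(\omega U)\le M_1$ whenever $\|U-I\|\le\epsilon'$.

Next choose $M_2\ge M_1$ so that $G(U)\le M_1$ and the first part of (6.5) imply $G(U^+)\le M_2$. Finally, choose $\underline\tau\in(0,1)$ so that (6.8) holds for $G(U)\le M_2$ and $\tau\le2\underline\tau$. Define
$$\mathcal C=\{(U,\tau):\ G(U)\le M_2,\ \underline\tau\le\tau\le T\},$$
$$\Omega_\mu=\{x\in\mathcal F^\circ:\ y>0,\ \|S/\mu-I\|<\epsilon',\ \underline\tau<t/\mu^{1/3}<\bar\tau\}.$$
The set $\mathcal C$ is compact. For small $\mu$, the set $\Omega_\mu$ is nonempty and relatively open.

We claim that, for all sufficiently small $\mu$, an inner loop with parameter $\mu$ that starts in $\Omega_{\omega\mu}$ keeps its coordinates in $\mathcal C$ and ends in $\Omega_\mu$.

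Let $(U_i,\tau_i)$ be the coordinates after $i$ accepted steps. Initially,
$$G(U_0)\le M_1,\qquad\omega^{1/3}\underline\tau<\tau_0<T/2.$$
For a step starting in $\mathcal C$, (6.2), (6.4), (6.6), and (6.8) give
$$G(U_{i+1})\le G(U_i)-\delta/4\qquad\text{if }G(U_i)\ge M_1\text{ or }\tau_i\le2\underline\tau.\tag{6.9}$$
Suppose the points with indices $0,\dots,i$ lie in $\mathcal C$. By (6.5), the next point lies in a fixed larger compact set. We verify the three inequalities defining $\mathcal C$, with constants independent of $i$.

First, $G(U_{i+1})\le M_2$. This follows from the choice of $M_2$ if $G(U_i)\le M_1$, and from (6.9) otherwise.

Second, $f_\mu$ has not increased since the start of the loop, and all terms of (6.3) except $h\mu^{-1/3}\tau^2$ are bounded. Hence $\tau_{i+1}^2\le\tau_0^2+O(\mu^{1/3})<T^2$.

Third, by (6.9), at most $4M_2/\delta$ consecutive accepted steps can start at points with $\tau\le2\underline\tau$. Each step changes $\tau$ by $O(\mu^{1/3})$. Therefore
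$$\tau_{i+1}\ge\min\{\tau_0,2\underline\tau\}-O(\mu^{1/3})\ge\min\{\omega^{1/3},2\}\,\underline\tau-O(\mu^{1/3})>\underline\tau.$$

This completes the induction. By Lemma 6.1 the loop ends, and at its last point $\nu_\mu<\epsilon_1$. By (6.4), $\|U-I\|<\epsilon'$ and $\psi<1$ there. Thus
$$\tau^3<\frac{\operatorname{tr}U^{-1}}{8h^2}\le\frac1{8h(1-\epsilon')}<\bar\tau^3,$$
which proves the claim.

Start in $\Omega_{\omega\mu_0}$. The claim applies to every inner loop in turn. During the $k$th loop, $t=O(\mu_k^{1/3})$ and $y=O(\mu_k^{1/6})$, and (5.4) gives $\|Z\|=O(\mu_k^{2/3})$. Hence the iterates converge to $x^*$. □

**COROLLARY 6.1.** *With the logarithmic barrier, the second-order assertion of [12, Theorem 4.2] holds for all problems (3.1) on $K$ and all permitted runs if and only if $K$ is the product of an orthant, possibly trivial, and at most one irreducible cone of rank at most three.*

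*Proof.* A factor contributes $0$ to the sum in (5.8) if its rank is one, $1$ if its rank is two or three, and at least $3$ otherwise. The stated cones are thus exactly those with $\iota(K)=0$, and Theorem 5.1 proves the assertion for them. On any other cone, Theorem 6.1 with $\rho_j=\lceil r_j/2\rceil$ gives runs converging to a point of index $\iota(K)>0$. □

## 7. Concluding remarks

The number $\iota(K)$ depends only on the cone. It cannot be lowered by changing the normal barrier or by tightening the fixed tolerances in (3.2). It concerns exceptional objectives, by Theorem 4.2. For these objectives, however, a point of positive index can attract an open set of starting points.

The points on the path of Theorem 5.2 also satisfy the approximate second-order conditions of [5, 11], with dual slack $\mu x^{-1}$ and tolerances tending to zero. Those conditions therefore do not imply index zero in the limit either. The complexity bounds of [5, 11] and the first-order conclusion of [12] are unaffected.

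One question remains open here. If every factor has even rank, our examples of index $\iota(K)$ use approximate stationary points. We do not know whether exact local minimizers of $f_\mu$, with $q$ quadratic, attain $\iota(K)$ on every such cone.

## Appendix

*Proof of Lemma 4.2.* If $x^*=0$, take $w_k=u_k=0$. Otherwise let $\lambda$ be the smallest positive eigenvalue of $x^*$, and put $\Delta_k=\|x_k-x^*\|$.

The ordered eigenvalues are $1$-Lipschitz in each factor; see Baes [3]. For large $k$, the $j$th component of $x_k$ therefore has $\rho_j$ eigenvalues above $\lambda/2$, and its other eigenvalues are at most $\Delta_k$. Let $u_k$ be the sum of the spectral idempotents of the large eigenvalues.

The quadratic form $z\mapsto\langle e-u_k,z^2\rangle$ is nonnegative and at most $\|z\|^2$. Since $\lambda^2u\preceq(x^*)^2$,
$$\lambda^2\langle e-u_k,u\rangle\le\langle e-u_k,(x^*)^2\rangle\le2\langle e-u_k,x_k^2\rangle+2\Delta_k^2\le2(r+1)\Delta_k^2.\tag{A.1}$$
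The idempotents $u_k$ and $u$ have equal traces, so $\|u_k-u\|^2=2\langle e-u_k,u\rangle\to0$.

Split the spectral decomposition of the inverse as
$$x_k^{-1}=b_k+g_k,\qquad b_k\in K\cap E(u_k),\quad g_k\in K\cap E(e-u_k).$$
The sequence $b_k$ is bounded. Define $w_k=P(u)g_k\in K\cap E(u)$.

(a) The $j$th component of $w_k$ has rank at most $\rho_j$, because $w_k\in E(u)$. The operator $P(u)$ is the limit of $P(u+\varepsilon(e-u))$ as $\varepsilon\downarrow0$. These operators are automorphisms of each factor cone and so preserve rank. By lower semicontinuity of rank, the $j$th component of $w_k$ has rank at most that of $g_k$, which is $r_j-\rho_j$. Moreover,
$$\|w_k\|\le\operatorname{tr}w_k=\langle g_k,u\rangle\le\|x_k^{-1}\|\,\langle e-u_k,u\rangle.$$
Now (4.2) and (A.1) give $\mu_k\|w_k\|=O(\Delta_k^2)$.

(b) For $z\in E(u)$, (2.1) gives
$$|z|^2_{x_k}=\langle z,P(u)P(x_k^{-1})P(u)z\rangle=\langle z,P(P(u)b_k+w_k)z\rangle.$$
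Since $P$ is quadratic and $b_k$ is bounded, this differs from $\langle z,P(w_k)z\rangle$ by $O(1+\|w_k\|)\|z\|^2$. By (a), $\mu_k(1+\|w_k\|)\to0$.

(c) Take a Jordan frame of $x_k$, with eigenvalues $\lambda_i$. On the $(i,l)$ Peirce space, $P(x_k^{-1})$ acts as multiplication by $1/(\lambda_i\lambda_l)$. On the spaces making up $E(u_k)$, both eigenvalues exceed $\lambda/2$, so this factor is bounded. On those making up $E(e-u_k)^\perp$, at least one eigenvalue exceeds $\lambda/2$. The factor is then at most $2\|x_k^{-1}\|/\lambda$, which is $O(1/\mu_k)$ by (4.2). □
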